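# Offline Nearest Neighbors in $\ell_\infty$: Factor 3 in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that receives $n$ data points and $n$ queries in $\ell_\infty^d$, all at once, and finds a 3-approximate nearest neighbor of every query in time $d^4n^{11/6+o(1)}$. Within a single set, it finds 2-approximate nearest neighbors in time $d^5n^{15/8+o(1)}$. Under the Orthogonal Vectors conjecture, neither factor can be lowered in time $d^{O(1)}n^{2-\delta}$ for any $\delta>0$. The best factor previously known at such a running time was $O(\log\log d)$. The main tool is a data-dependent embedding into a Euclidean space, in which near pairs have inner product exactly 1 and a typical pair has polynomially small inner product. Together with nearest neighbor preserving embeddings, it gives truly subquadratic constant-factor offline algorithms for all symmetric norms.

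## 1 Introduction

In the offline, or *batch*, nearest neighbor problem we are given a set $X$ of $n$ data points and a set $Y$ of $n$ queries in a metric space. For every $y\in Y$ we must report a point of $X$ whose distance from $y$ is at most $c$ times the smallest possible. In $\mathbb R^d$, comparing all pairs takes time $O(dn^2)$. An algorithm is *truly subquadratic* if it runs in time $d^{O(1)}n^{2-\delta}$ for a constant $\delta>0$.

A common way to handle a new metric is to embed it into one that is already understood. Indyk and Naor [16] identified the property that such an embedding needs.

**Definition 1.1 ([16]).** *A random map $f$ between metric spaces is* NN-preserving *for $X$, with distortion $D$ and probability $P$, if the following holds for each query $y$ and each $c\ge1$. With probability at least $P$, every $x\in X$ for which $f(x)$ is a $c$-approximate nearest neighbor of $f(y)$ in $f(X)$ is a $Dc$-approximate nearest neighbor of $y$ in $X$.*

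Their embeddings go into Euclidean space, and they proposed low-dimensional $\ell_\infty$ as another target. This target has since been used for $\ell_p$ and for general symmetric norms [3, 6]. It has a cost, however, even for an isometric embedding. Indyk's data structure for $\ell_\infty^d$ [14] has approximation factor $O(\log\log d)$ at polynomial space, and this is optimal for decision trees [4, 17].

To our knowledge, no better factor was known in truly subquadratic time, even offline. At a constant factor, the exponent obtained from [14] tends to 2 as $d$ grows. The exponents of the exact algorithms [1, 9] tend to 2 as $d/\log n$ grows.

The known conditional lower bounds stop much earlier. Factors below 3 are as hard as the Orthogonal Vectors problem [14, 18], and so are factors below 2 within a single set [11]. The triangle inequality prevents gadget reductions from going past 3 [24, 18]. It was not known whether this reflects a weakness of the reductions or the existence of an algorithm. We show that an algorithm exists, exactly where the reductions stop.

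1. **Two sets** (Theorem 4.1). For $X,Y\subseteq\ell_\infty^d$ of size $n$, a 3-approximate nearest neighbor in $X$ of every $y\in Y$ can be found in time $d^4n^{11/6+o(1)}$.

2. **One set** (Theorem 4.2). For $X\subseteq\ell_\infty^d$ of size $n$, a 2-approximate nearest other point of every $x\in X$ can be found in time $d^5n^{15/8+o(1)}$. In particular, this gives a 2-approximate closest pair.

Both results hold for arbitrary inputs, with no dependence on the aspect ratio. The algorithms are randomized and use fast rectangular matrix multiplication. They need the queries in advance, so they do not give a data structure for queries that arrive one at a time.

The proofs rest on the following kind of embedding.

**Definition 1.2.** *Let $I,J$ be finite sets and $E\subseteq I\times J$. A pair of maps $u:I\to\mathbb R^K$, $v:J\to\mathbb R^K$ is a* $\tau$-isolating embedding *for $E$ if*
$$\langle u(i),v(j)\rangle=1\ \text{ for all }(i,j)\in E,\qquad \frac1{|I||J|}\sum_{i\in I,\,j\in J}\langle u(i),v(j)\rangle^2\le\tau .$$

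Let $E$ be the set of pairs at $\ell_\infty$ distance less than $r$, and suppose that each query has few data points within distance $3r$. We construct a $\tau$-isolating embedding for $E$ of dimension about $(d/\tau)^{3/2}$, without knowing $E$. What matters is that the exponent of $1/\tau$ does not depend on $d$.

The construction starts from the all-ones matrix $R$ and repeatedly subtracts rank-one matrices. Each is supported on a rectangle in which a single coordinate certifies that no pair is near. If this process stalls, then $R$ is supported on the near pairs up to an error that is small in operator norm. In the product $RR^{\mathsf T}R$, such an error becomes small in mean square. This product is therefore essentially supported on the pairs within distance $3r$, and there are too few of them to carry it.

**Algorithmic implications.** In the offline setting, an NN-preserving embedding into $\ell_\infty^d$ with distortion $D$ now gives factor $3D$, in place of $O(D\log\log d)$. Section 5 derives three consequences.

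- For every $p\ge1$, the space $\ell_p^d$ has a batch algorithm with factor $3\cdot36^{1/p}$ and running time $d^4n^{23/12+o(1)}$. The factors of the data structures in [5, 7, 19, 20] grow with $p$.
- Truly subquadratic constant-factor algorithms pass from a family of metrics to their maximum and to their $\ell_p$ sum, with overhead polynomial in the number of metrics. The online product construction of [15] loses a factor $O(\log\log n)$.
- Every symmetric norm, given by an evaluation oracle, has a truly subquadratic batch algorithm with a universal constant factor. The online data structure of [6] has factor $(\log\log n)^{O(1)}$.

**Earlier ideas.** Finding a few large inner products by signed grouping and matrix multiplication is due to Valiant [25]; see also [2]. We use a variant in the style of [10, 23]. Greedy subtraction of rank-one matrices goes back to Frieze and Kannan [12], and our averaging step is a step of Gilbert's algorithm [13]. The fact that composition turns weak approximation into strong approximation is familiar from graph regularity [22]. The random rescalings in Section 5 come from [3, 6]. The main new ingredients are Lemmas 4.3 and 4.4, which use the triangle inequality to show that the greedy process always makes progress.

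## 2 Basic concepts

This section fixes the model of computation and collects the facts about matrices that we need.

**Algorithms.** We count arithmetic operations and comparisons on real numbers, and we allow random choices (see Remark 4.3 on precision). Point sets are indexed lists, so repeated points count as different elements. The notation $\widetilde O$ hides polylogarithmic factors. "With high probability" means with probability $1-n^{-C}$, for any prescribed constant $C$.

A *batch algorithm with factor $c$* receives at most $n$ data points and at most $n$ queries. It returns a data point for each query, and each answer is a $c$-approximate nearest neighbor with probability at least $1/2$. Keeping the best answers from $O(\log n)$ runs makes all answers correct with high probability.

**Schatten norms.** We write $|v|$ for Euclidean length. For a matrix $R$, let $\|R\|_{S_p}$ be the $\ell_p$ norm of its singular values, and $\|R\|_{op}$ the largest singular value. Thus $\|R\|_{S_2}^2$ is the sum of the squared entries. We use Hölder's inequality $\|AB\|_{S_r}\le\|A\|_{S_p}\|B\|_{S_q}$ for $1/r=1/p+1/q$ (see [8]), and the bound
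$$\|R\|_{S_p}^p\le\|R\|_{op}^{p-2}\|R\|_{S_2}^2\qquad(p\ge2).\tag{1}$$

**Block patterns and staircases.** For $R\in\mathbb R^{I\times J}$ and $M\subseteq I\times J$, let $R[M]$ be $R$ with its entries outside $M$ set to zero.

A *block pattern* is a union of rectangles $A_s\times B_s$, where the $A_s$ are pairwise disjoint and the $B_s$ are pairwise disjoint. For a block pattern $M$,
$$\|R[M]\|_{op}=\max_s\|R[A_s\times B_s]\|_{op},\qquad \|R[M]\|_{S_p}\le\|R\|_{S_p}.\tag{2}$$
For the inequality, multiply the rows in $A_s$ and the columns in $B_s$ by a common random sign, independently for each $s$. Multiply all other rows and columns by zero. This does not increase the norm, and the expected result is $R[M]$.

A *staircase* is a set $\{(i,j):\alpha_i\le\beta_j\}$, specified by real numbers $\alpha_i,\beta_j$. Throughout, $|I|,|J|\le n$ and $L=\lceil\log_2n\rceil+1$.

Every staircase is a disjoint union of $L$ block patterns, which can be found in time $\widetilde O(n)$. Indeed, sort the numbers $\alpha_i,\beta_j$ together, putting the $\alpha$'s first in a tie, and write their positions with $L$ bits. A pair $(i,j)$ is in the staircase exactly when $i$ precedes $j$. Classify these pairs by the first bit in which their positions differ. Each class is a block pattern, with one rectangle for each common prefix.

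**Admissible matrices.** Put $N=|I||J|$. Let $\mu(R)$ be the mean of the entries of $R$, and let $\tau(R)=\|R\|_{S_2}^2/N$ be their mean square. We call $R$ *admissible* if every row has squared length at most $|J|$ and $\mu(R)\ge\tau(R)/2$. Testing an admissible matrix against constant vectors gives
$$\|R\|_{S_p}\ge\|R\|_{op}\ge\mu(R)\sqrt N\ge\tfrac12\tau(R)\sqrt N .\tag{3}$$

**Matrix multiplication.** By a theorem of Le Gall [21], an $s\times\lceil s^{0.3}\rceil$ matrix can be multiplied by an $\lceil s^{0.3}\rceil\times s$ matrix with $s^{2+o(1)}$ arithmetic operations.

## 3 Building and using isolating embeddings

We first reduce the construction of an isolating embedding to an inequality about matrices. No metric is involved yet.

**Theorem 3.1.** *Let $M_1,\dots,M_{2d}\subseteq I\times J$ be staircases, and let $E$ be the complement of their union. Let $\tau_0\in(0,1)$, $\gamma\in[1,2]$ and $\Lambda\ge1$. Suppose that every admissible $R$ with $\tau(R)>\tau_0$ satisfies*
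$$\max_h\|R[M_h]\|_{op}^2\ge\frac{\tau(R)^{1+\gamma}N}{\Lambda}.\tag{4}$$
*Then, with high probability, a $\tau_0$-isolating embedding for $E$ of dimension $K=O(L^2\Lambda\tau_0^{-\gamma})$ can be computed in time $\widetilde O(dnK^2)$.*

*Proof.* Split each staircase into $L$ block patterns, and let $\mathcal F$ be the family of all their rectangles. These rectangles avoid $E$, and $\sum_{A\times B\in\mathcal F}(|A|+|B|)\le4dLn$.

Let $\mathbf 1$ be the all-ones matrix. We maintain a matrix in the factored form
$$R=\mathbf 1-\sum_s u_sv_s^{\mathsf T},$$
with two invariants. Each $u_sv_s^{\mathsf T}$ is supported on a rectangle of $\mathcal F$, and each row of $R$ has squared length at most $|J|$. Initially $R=\mathbf 1$. While $\tau=\tau(R)$ exceeds $\tau_0$, we perform one of two steps.

*Averaging step.* If $\mu(R)<\tau/2$, replace $R$ by $(1-\theta)R+\theta\mathbf 1$, where $\theta=\tau/2$. This multiplies every $u_s$ by $1-\theta$ and preserves both invariants. The new mean square is
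$$(1-\theta)^2\tau+2\theta(1-\theta)\mu(R)+\theta^2\le(1-\theta)\tau+\theta^2=\tau-\tau^2/4 .$$

*Projection step.* Otherwise $R$ is admissible. By (2), (4) and the triangle inequality, the restriction of $R$ to some rectangle of $\mathcal F$ has squared operator norm at least $\tau^{1+\gamma}N/(L^2\Lambda)$. As explained below, we can then find $A\times B\in\mathcal F$ and a nonzero vector $v$ supported on $B$ such that $W=R[A\times B]$ satisfies
$$\frac{|Wv|^2}{|v|^2}\ge\frac{\tau^{1+\gamma}N}{2L^2\Lambda}.\tag{5}$$
Put $u=Wv/|v|^2$ and replace $R$ by $R-uv^{\mathsf T}$. Each row in $A$ is projected orthogonally onto $v^\perp$, and the other rows are unchanged. So both invariants are preserved, and $\|R\|_{S_2}^2$ decreases by the left side of (5).

Let $\Lambda'=4L^2\Lambda$. Since $\tau\le1$ and $\gamma\ge1$, either step multiplies $\tau$ by at most $1-\tau^\gamma/\Lambda'$. It therefore increases $\tau^{-\gamma}$ by at least $1/\Lambda'$, and the process stops within $\Lambda'\tau_0^{-\gamma}$ steps. The final matrix equals 1 on $E$. The required maps are
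$$i\mapsto(1,-u_1(i),-u_2(i),\dots),\qquad j\mapsto(1,v_1(j),v_2(j),\dots).$$

To obtain (5) we use the power method. Fix $W=R[A\times B]\neq0$. Let $z$ be a random sign vector on $B$, and put $v=(W^{\mathsf T}W)^Lz$. By the Paley–Zygmund inequality, with probability at least $3/16$ the squared inner product of $z$ with a top unit eigenvector of $W^{\mathsf T}W$ is at least $1/4$. The numbers $\sigma_j=z^{\mathsf T}(W^{\mathsf T}W)^jz$ form a log-convex sequence, so in that event
$$\frac{|Wv|^2}{|v|^2}=\frac{\sigma_{2L+1}}{\sigma_{2L}}\ge\Big(\frac{\sigma_{2L}}{\sigma_0}\Big)^{1/(2L)}\ge\frac{\|W\|_{op}^2}{(4n)^{1/(2L)}}\ge\frac{\|W\|_{op}^2}2 .$$
We make $O(\log(nK))$ trials on every rectangle of $\mathcal F$ and keep the best. With high probability this gives (5) in every projection step.

In the factored form, multiplying $W$ or $W^{\mathsf T}$ by a vector costs $O(K(|A|+|B|))$. The mean $\mu(R)$ can be computed in time $O(nK)$, and $\tau$ is updated by the exact formulas above. Thus each of the $O(K)$ steps takes time $\widetilde O(dnK)$. $\square$

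An isolating embedding of small dimension lets us list the pairs of $E$.

**Lemma 3.2.** *Let $|X|=n$, $|Y|\le n$, $0<t\le1/6$ and $\kappa\ge1$. Suppose that we are given an $n^{-t}$-isolating embedding for $E\subseteq X\times Y$ of dimension $K\le\kappa n^{1/4}$. In time $\kappa n^{2-t+o(1)}+O(nK^2)$ we can find a set $Y'\subseteq Y$ with $|Y'|\ge|Y|/2$, and a list of $\widetilde O(n^{1-t})$ points of $X$ for each $y\in Y'$. With high probability, the list of each $y\in Y'$ contains every $x$ with $(x,y)\in E$.*

*Proof.* Put
$$w(y)=\sum_x\langle u(x),v(y)\rangle^2=v(y)^{\mathsf T}\Big(\sum_xu(x)u(x)^{\mathsf T}\Big)v(y).$$
These numbers can be computed in time $O(nK^2)$, and their mean is at most $n^{1-t}$. Take $Y'=\{y:w(y)\le2n^{1-t}\}$.

Label the points of $X$ by distinct $L$-bit strings. Assign each $x$ a random sign $\xi_x$ and a random bucket $\pi(x)$ out of $B=\lceil16Ln^{1-t}\rceil$ buckets, all independently. For every bucket $b$, bit position $j$ and $y\in Y'$, compute
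$$Z(b,j,y)=\Big\langle\sum_{x:\ \pi(x)=b,\ \mathrm{bit}_j(x)=1}\xi_xu(x),\ v(y)\Big\rangle .$$
For each $b$ and $y$, form the string whose $j$th bit is 1 exactly when $|Z(b,j,y)|>1/2$. If this string labels a point, add that point to the list of $y$.

Fix $(x,y)\in E$ with $y\in Y'$. Then $Z(\pi(x),j,y)$ equals $\xi_x\mathrm{bit}_j(x)$ plus an error whose second moment is at most $w(y)/B\le1/(8L)$. By Markov's inequality and a union bound, with probability at least $1/2$ all $L$ errors are smaller than $1/2$ in absolute value. In that case $x$ is listed. We repeat the procedure $O(\log n)$ times.

The numbers $Z(b,j,y)$ form the product of a $BL\times K$ matrix and a $K\times|Y'|$ matrix. The first matrix can be built in time $\widetilde O(nK)$. Cut the product into $\widetilde O(\kappa n^t)$ products with outer dimensions $\lceil n^{1-t}\rceil$ and inner dimension $\lceil n^{1/4}\rceil$. Since $1/4\le0.3(1-t)$, each of them costs $n^{2-2t+o(1)}$. $\square$

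## 4 The case of $\ell_\infty$

We can now state the two main theorems in full.

**Theorem 4.1.** *Given $X,Y\subseteq\ell_\infty^d$ of size at most $n$, one can find, with high probability, a 3-approximate nearest neighbor in $X$ of every $y\in Y$ in time*
$$n^{o(1)}\big(d^{3/2}n^{11/6}+d^4n^{3/2}\big).$$

**Theorem 4.2.** *Given $X\subseteq\ell_\infty^d$ of size $n\ge2$, one can find, with high probability, a 2-approximate nearest neighbor in $X\setminus\{y\}$ of every $y\in X$ in time*
$$n^{o(1)}\big(d^2n^{15/8}+d^5n^{3/2}\big).$$

Each query $y$ will have its own radius $r_y\ge0$. Let $H$ be the set of the $2d$ functions $x\mapsto\pm x_i$. For $h\in H$, let $M_h$ consist of the pairs of a data point $x$ and a query $y$ such that
$$h(y)-h(x)\ge r_y .$$
This is a staircase, whether the data points index the rows or the columns. The complement $E$ of the union of the $M_h$ consists of the pairs with $\|x-y\|_\infty<r_y$. We write $R_h=R[M_h]$ and $R'_h=R-R_h$.

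The next two lemmas verify (4). We begin with a single set, where the argument is shorter.

**Lemma 4.3.** *Let $Y\subseteq X$, $|Y|=m$ and $|X|=n$. Let $R\in\mathbb R^{Y\times X}$ be admissible, with $\tau=\tau(R)>0$. Suppose that for each $y\in Y$ at most $k\le\tau^3m/128$ points of $Y$ lie at distance less than $2r_y$ from $y$. Then*
$$\max_{h\in H}\|R_h\|_{op}^2\ge\frac{\tau^3N}{18^4d^2},\qquad N=mn .$$

*Proof.* Put $a=\|R\|_{S_4}$ and $b=\max_h\|R_h\|_{S_4}$. We claim that $b\ge a/(9\sqrt d)$. In proving this we may assume $b\le a$, so that $\|R_h'\|_{S_4}\le2a$.

Let $G=RR^{\mathsf T}$, so $\|G\|_{S_2}=a^2$. Let $C$ be the set of pairs $(y,y')$ with $\|y-y'\|_\infty<r_y+r_{y'}$. We estimate $G$ separately on $C$ and off $C$.

For a pair in $C$, the distance is less than twice the larger of the two radii. Charge the pair to a point $y$ with that larger radius. Each $y$ is charged for at most $2k$ ordered pairs. By Cauchy–Schwarz and admissibility, the square of each corresponding entry of $G$ is at most $n$ times the squared length of row $y$ of $R$. Using (3), we get
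$$\|G[C]\|_{S_2}^2\le2kn\,\tau N\le\frac{\tau^4N^2}{64}\le\frac{a^4}4 .$$

The complement of $C$ is covered by the $2d$ sets $F_h=\{(y,y'):h(y)-h(y')\ge r_y+r_{y'}\}$. Let $G_h=R'_h(R'_{-h})^{\mathsf T}$. If $G_h(y,y')\ne0$, then some $x$ satisfies
$$h(y)-h(x)<r_y,\qquad h(x)-h(y')<r_{y'}.$$
Adding these inequalities shows that $G_h$ vanishes on $F_h$. Hence, by Hölder's inequality,
$$\|G[F_h]\|_{S_2}\le\|G-G_h\|_{S_2}=\|R_hR^{\mathsf T}+R'_hR_{-h}^{\mathsf T}\|_{S_2}\le3ab .$$
Altogether $a^2\le a^2/2+3\sqrt{2d}\,ab$, which proves the claim.

By (3), $b\ge\tau\sqrt N/(18\sqrt d)$. Since $\|R_h\|_{S_2}^2\le\tau N$, inequality (1) gives $\max_h\|R_h\|_{op}^2\ge b^4/(\tau N)$, as required. $\square$

With two sets, we only control distances between a query and the data points, so we need paths of length three. A triangular truncation handles the unequal radii.

**Lemma 4.4.** *Let $|X|=n$ and $|Y|=m\le n$. Let $R\in\mathbb R^{X\times Y}$ be admissible, with $\tau=\tau(R)>0$. Suppose that for each $y\in Y$ at most $k\le\tau^3n/256$ points of $X$ lie at distance less than $3r_y$ from $y$. Then*
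$$\max_{h\in H}\|R_h\|_{op}^2\ge\frac{\tau^{5/2}N}{(80L)^3d^{3/2}},\qquad N=mn .$$

*Proof.* Put $a=\|R\|_{S_6}$ and $b=\max_h\|R_h\|_{S_6}$. We claim that $b\ge a/(40L\sqrt d)$. Again we may assume $b\le a$, so that $\|R'_h\|_{S_6}\le2a$.

Order $Y$ so that $r_y$ is nondecreasing. For a $Y\times Y$ matrix $A$, define
$$\mathcal T(A)=\tfrac12\big(A[\{(y,y'):y\le y'\}]+A[\{(y,y'):y<y'\}]\big).$$
Both sets are staircases, so (2) gives $\|\mathcal T(A)\|_{S_3}\le L\|A\|_{S_3}$. If $A$ is symmetric, then $\mathcal T(A)+\mathcal T(A)^{\mathsf T}=A$.

Let $G=R^{\mathsf T}R$ and $Q=R\,\mathcal T(G)$. Then
$$\operatorname{tr}(Q^{\mathsf T}RG)=\operatorname{tr}(\mathcal T(G)^{\mathsf T}G^2)=\tfrac12\operatorname{tr}G^3=\tfrac12a^6 .$$
Since $\|RG\|_{S_2}=a^3$, the Cauchy–Schwarz inequality gives
$$\|Q\|_{S_2}\ge a^3/2.\tag{6}$$

Let $C=\{(x,y'):\|x-y'\|_\infty<3r_{y'}\}$. The rows of $R$ have squared length at most $m$. So $Q(x,y')^2$ is at most $m$ times the squared length of column $y'$ of $G$. Each column has at most $k$ entries in $C$. Using $\|G\|_{S_2}\le\|R\|_{op}\|R\|_{S_2}$ and then (3), we get
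$$\|Q[C]\|_{S_2}^2\le km\|G\|_{S_2}^2\le km\,a^2\tau N\le\frac{a^2\tau^4N^2}{256}\le\frac{a^6}{16}.\tag{7}$$

The complement of $C$ is covered by the $2d$ sets $F_h=\{(x,y'):h(y')-h(x)\ge3r_{y'}\}$. Define
$$Q_h=R'_h\,\mathcal T\big((R'_{-h})^{\mathsf T}R'_h\big).$$
If $Q_h(x,y')\ne0$, then there are $y\le y'$ and $x'\in X$ with
$$h(y)-h(x)<r_y,\qquad h(x')-h(y)<r_y,\qquad h(y')-h(x')<r_{y'} .$$
Adding these gives $h(y')-h(x)<2r_y+r_{y'}\le3r_{y'}$. Thus $Q_h$ vanishes on $F_h$. Moreover,
$$Q-Q_h=R_h\,\mathcal T(R^{\mathsf T}R)+R'_h\,\mathcal T(R_{-h}^{\mathsf T}R)+R'_h\,\mathcal T\big((R'_{-h})^{\mathsf T}R_h\big).$$
Hölder's inequality now yields
$$\|Q[F_h]\|_{S_2}\le\|Q-Q_h\|_{S_2}\le L(1+2+4)a^2b.\tag{8}$$
Combining (6), (7) and (8), we obtain $a^3/2\le a^3/4+7\sqrt{2d}\,La^2b$, which proves the claim.

By (3), $b\ge\tau\sqrt N/(80L\sqrt d)$. Inequality (1) gives $\max_h\|R_h\|_{op}^4\ge b^6/(\tau N)$, and the lemma follows by taking square roots. $\square$

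*Proof of Theorems 4.1 and 4.2.* We may assume that $n$ is large and $d\le n$, since otherwise we can compare all pairs. For Theorem 4.1, put $c=3$, repeat data points until $|X|=n$, and call every data point *eligible* for every query. For Theorem 4.2, put $c=2$ and $Y=X$, and call every point other than $y$ eligible for $y$.

Let $k=\lfloor\sqrt n/256\rfloor$, and sample $O(\sqrt n\log n)$ points of $X$ independently and uniformly. With high probability, for every query $y$ the sample contains one of the $k$ eligible points nearest to $y$, with ties broken in a fixed way. Let $z_y$ be the nearest eligible sample point, and put
$$r_y=\|y-z_y\|_\infty/c .$$
This takes time $\widetilde O(dn^{3/2})$. At most $k-1$ eligible points, and hence at most $k$ points of $X$, lie at distance less than $cr_y$ from $y$.

If no eligible point lies at distance less than $r_y$ from $y$, then $z_y$ is a correct answer. Otherwise the exact nearest neighbor of $y$ forms a pair of $E$ with $y$. It therefore suffices to compute a short list containing all the $E$-neighbors of $y$. We then return the best eligible point among this list and $z_y$.

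We work in rounds. In each round, $Y$ denotes the set of queries that do not yet have a list. We build an isolating embedding by Theorem 3.1 and apply Lemma 3.2, which provides lists for at least half of $Y$. There are $O(\log n)$ rounds.

For Theorem 4.1, take $\tau_0=n^{-1/6}$. Then $k\le\tau_0^3n/256$, so Lemma 4.4 gives (4) with $\gamma=3/2$ and $\Lambda=(80L)^3d^{3/2}$. The dimension is $K=\widetilde O(d^{3/2}n^{1/4})$. Building the embedding costs $\widetilde O(d^4n^{3/2})$. Producing and scanning the lists costs a further $d^{3/2}n^{11/6+o(1)}+O(nK^2)$.

For Theorem 4.2, take $\tau_0=n^{-1/8}$. Once $|Y|<n^{7/8}$, answer the remaining queries directly, in time $O(dn^{15/8})$. Until then $k\le\tau_0^3|Y|/128$, so Lemma 4.3 gives (4) with $\gamma=2$ and $\Lambda=18^4d^2$. Here the queries index the rows, which is harmless because Definition 1.2 is symmetric. The dimension is $K=\widetilde O(d^2n^{1/4})$. Building the embedding costs $\widetilde O(d^5n^{3/2})$, and the lists cost a further $d^2n^{15/8+o(1)}+O(nK^2)$. $\square$

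**Remark 4.1.** We recall the known reduction showing that both factors are optimal [14, 11, 18]. The Orthogonal Vectors conjecture says that no randomized algorithm decides, in time $d^{O(1)}n^{2-\delta}$, whether two sets of $n$ distinct vectors in $\{0,1\}^d$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis [26].

Map a vector $a$ of the first set to $2a$, and a vector $b$ of the second set to $(1,\dots,1)-2b$. The two images are at distance 1 if $a\perp b$, and at distance 3 otherwise. Two images from the same set are at distance 2. So any factor below 3 for two sets, or below 2 for their union, decides the problem.

**Remark 4.2.** The algorithm of Theorem 4.1 is often exact. Suppose that at most $n^{0.49}$ of the $n$ data points are 3-approximate nearest neighbors of $y$. With probability $1-o(1)$ the sample misses all of them, and the algorithm returns the exact nearest neighbor.

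**Remark 4.3.** The algorithm does not need large numbers. In Theorem 3.1, scale each $v_s$ so that its largest entry has absolute value 1. The entries of $u_s$ are then $O(\sqrt n)$. Round all these vectors to multiples of $n^{-C}$ after each step. Zero entries stay zero, so $R$ still equals 1 on $E$. For a large constant $C$, the accumulated error is negligible compared with the guaranteed decrease of $\tau$. The squared row lengths stay below $2|J|$, which is absorbed by halving $k$. The power method can then be run exactly on integers with $O(\log^2n)$ bits.

## 5 The case of product metrics and symmetric norms

In this section we combine Theorem 4.1 with embeddings. Metrics may vanish on distinct points, and algorithms may sample exponential random variables and take $p$th powers and roots. We write $\|v\|_{(k)}$ for the sum of the $k$ largest absolute values of the coordinates of $v$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

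**Theorem 5.1.** *Let $\rho_1,\dots,\rho_m$ be metrics on a common set, and let $0<\delta\le1$. Suppose that each $\rho_j$ can be evaluated in time $T$, and has a batch algorithm with factor $c$ and running time $Tn^{2-\delta}$ for all $n$. Then:*

1. *The metric $\max_j\rho_j$ has a batch algorithm with factor $2c+3$ and running time $Tm^{O(1)}n^{2-\delta/30+o(1)}$.*
2. *For $p\ge1$, the metric $(\sum_j\rho_j^p)^{1/p}$ has a batch algorithm with factor $(2c+3)(180/\delta)^{1/p}$ and running time $Tm^{O(1)}n^{2-\delta/60+o(1)}$.*

**Theorem 5.2.** *Every symmetric norm on $\mathbb R^d$ has a batch algorithm with factor $1350$ that runs in time $d^{O(1)}n^{2-1/400}$ and evaluates the norm $O(d^2n)$ times.*

We have not tried to optimize these constants.

Suppose that $f$ is NN-preserving with distortion $D$ and probability $P$, and that its target has a batch algorithm with factor $c$. Run that algorithm on $\lceil2/P\rceil$ independent samples of $f$, and keep the best answer to each query. This is a batch algorithm with factor $cD$ for the original metric. We apply it to the following embeddings from [3, 6], whose short proof we include.

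**Lemma 5.3.** *Let $|X|\le n$, $n\ge2$ and $0<\varepsilon\le1$. There are NN-preserving embeddings for $X$, with probability $n^{-\varepsilon}/2$:*

1. *from $(\sum_j\rho_j^p)^{1/p}$ into a maximum of randomly rescaled copies of the $\rho_j$, with distortion $D=(3/\varepsilon)^{1/p}$;*
2. *from $(\mathbb R^d,\|\cdot\|_{(k)})$ into $\ell_\infty^d$, with distortion $D=1+3/\varepsilon$.*

*Proof.* Write $\rho$ for the original distance and $\rho'$ for the new one. In both constructions $\rho'$ vanishes whenever $\rho$ does. It suffices to show that every pair with $\rho>0$ satisfies
$$\Pr[\rho'\le\rho]\ge n^{-\varepsilon},\qquad\Pr[\rho'\le\rho/D]\le n^{-3}.\tag{9}$$
Indeed, fix a query. With probability at least $n^{-\varepsilon}-n^{-2}\ge n^{-\varepsilon}/2$, the distance to its nearest neighbor does not grow, and no distance to a data point shrinks by a factor larger than $D$.

Let $\beta=\varepsilon\ln n$, and let $\eta_1,\eta_2,\dots$ be independent standard exponential variables. In the first case put $\rho'=\max_j(\beta/\eta_j)^{1/p}\rho_j$. Then $\Pr[\rho'\le s\rho]=\exp(-\beta/s^p)$, which gives (9).

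In the second case put $f(v)_i=v_i/\max(1/k,\eta_i/\beta)$. Then
$$\Pr[\|f(v)\|_\infty\le1]=\exp\Big(-\beta\sum_{i:\,|v_i|>1/k}|v_i|\Big).$$
The sum is at most 1 when $\|v\|_{(k)}=1$, and at least $D-1$ when $\|v\|_{(k)}=D$. Since $f$ is linear, (9) follows. $\square$

Taking $\varepsilon=1/12$ and applying Theorem 4.1 gives the following.

**Corollary 5.4.** *The spaces $\ell_p^d$, $p\ge1$, and $(\mathbb R^d,\|\cdot\|_{(k)})$ have batch algorithms with running time $d^4n^{23/12+o(1)}$. Their factors are $3\cdot36^{1/p}$ and $111$, respectively.*

*Proof of Theorem 5.1.* Part 2 follows from part 1 and Lemma 5.3 with $\varepsilon=\delta/60$, because rescaling a metric does not affect its batch algorithm.

For part 1, let $\rho=\max_j\rho_j$, repeat data points until $|X|=n$, and put $g=\lceil n^{1/30}\rceil$. We generate candidates in two ways and return the candidate that is best for $\rho$. Each subroutine is run twice, so it succeeds on a given query with probability at least $3/4$.

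(a) Cut a random permutation of $X$ into $\lceil n/g\rceil$ groups of size at most $g$, and cut $Y$ into at most as many groups of size at most $g$. For every $j$, run the algorithm for $\rho_j$ on every pair of a data group and a query group.

(b) Sample a list $S$ of $\lceil4g\ln(4m)\rceil$ independent uniform points of $X$. Map all data points and queries into $\ell_\infty^{m|S|}$ by $F(x)=(\rho_j(x,z))_{j\le m,\,z\in S}$, and apply Theorem 4.1.

Step (a), including the evaluation of its candidates, costs $O(Tm^2n^2g^{-\delta})$. Step (b) costs $Tm^{O(1)}g^4n^{11/6+o(1)}=Tm^{O(1)}n^{2-1/30+o(1)}$.

Fix a query $y$ and a nearest neighbor $x^*$. Put $r=\rho(x^*,y)$ and $X_j=\{x\in X:\rho_j(x,y)\le cr\}$.

Suppose first that $|X_j|\le n/(4g)$ for some $j$. With probability at least $3/4$, the point $x^*$ is the only member of $X_j$ in its group. Since $\rho_j(x^*,y)\le r$, a correct answer for $\rho_j$ in that group lies in $X_j$. So it equals $x^*$.

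Otherwise, with probability at least $3/4$, the list $S$ contains a point $z_j\in X_j$ for every $j$. The map $F$ is 1-Lipschitz for $\rho$, so a correct answer $x$ in step (b) has $\|F(x)-F(y)\|_\infty\le3r$. Then, for every $j$,
$$\rho_j(x,y)\le\rho_j(x,z_j)+\rho_j(z_j,y)\le\|F(x)-F(y)\|_\infty+2\rho_j(z_j,y)\le(2c+3)r .$$
In either case we succeed with probability at least $9/16$. $\square$

*Proof of Theorem 5.2.* As in [6], we round the sorted coordinates of a vector to one of polynomially many patterns. A *profile* is a nonincreasing vector $w\in\mathbb R^d$ that is constant on each block of indices $[2^j,2^{j+1})$ and whose entries are powers of two in $[1/d,1]$. There are $q=\lfloor\log_2d\rfloor+1$ blocks and $q$ possible values, so there are at most $4^q\le4d^2$ profiles. For a profile $w$, define
$$\|v\|_w=\max_{k\le d}\frac{\|v\|_{(k)}}{\|w\|_{(k)}} .$$
Symmetric norms are monotone under weak majorization [8]. Hence the given norm satisfies
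$$\|v\|\le\|v\|_w\|w\|\qquad\text{for all }v\text{ and all profiles }w.\tag{10}$$

We claim that every $v$ has a profile $w$ with
$$\|v\|_w\|w\|\le6\|v\|.\tag{11}$$
We may assume $1=v_1\ge\dots\ge v_d\ge0$. For $2^j\le i<2^{j+1}$, let $w_i$ be the least power of two that is at least $\max(v_{2^j},1/d)$. Then $v\le w$ coordinatewise, so $\|v\|_w\le1$. Also $w_i\le2v_{\lceil i/2\rceil}+2/d$. Splitting into odd and even positions shows that the vector $(v_{\lceil i/2\rceil})_i$ has norm at most $2\|v\|$. The vector $(1/d,\dots,1/d)$ has norm at most $\|e_1\|\le\|v\|$. This proves (11).

Each $\|\cdot\|_w$ is a maximum of $d$ rescaled norms $\|\cdot\|_{(k)}$. By Corollary 5.4 and Theorem 5.1, with $c=111$ and $\delta=1/13$, it has a batch algorithm with factor $225$ and running time $d^{O(1)}n^{2-1/400}$. Run this algorithm for every profile, and return for each query the answer that is best in the given norm.

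Let $x^*$ be a nearest neighbor of $y$, and choose $w$ by (11) for $v=y-x^*$. With probability at least $1/2$, the answer $x$ for this profile is correct. Then (10) and (11) give
$$\|y-x\|\le\|y-x\|_w\|w\|\le225\,\|y-x^*\|_w\|w\|\le1350\,\|y-x^*\|.\qquad\square$$

**Remark 5.1.** Two questions remain open. The first is whether $\ell_\infty^d$ has an online data structure with a constant factor, polynomial space and query time $d^{O(1)}n^{1-\delta}$. The saving in Lemma 3.2 comes from treating many queries together. The second is whether Theorem 5.2 extends to all norms. Lemmas 4.3 and 4.4 need a small family of 1-Lipschitz functions that witnesses all large distances, and a general norm need not have one.
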